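\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\def\PEC{\mathcal{PE}}
\def\HC{\mathcal H}
\def\GC{\mathcal G}
\def\FC{\mathcal F}
\def\XC{\mathcal X}
\def\AC{\mathcal A}
\def\TC{\mathcal T}
\def\E{\mathbf E}
\def\eps{\varepsilon}
\def\Bin{\mathrm{Bin}}
\def\NP{\mbox{\sc np}}
\def\Ppoly{\mbox{\sc p}/\mathrm{poly}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}

\begin{document}
\title{On Concise Encodings of Preferred Extensions\\ in Random Argument Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dunne asked whether the preferred extensions of an argument system can be recorded, after
unlimited precomputation, in polynomially many bits from which membership is decided in
polynomial time. We study this question for random systems. Let each pair among $n$ arguments
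be joined by a one-way attack with probability $a=n^{-\alpha}$ in each direction, and by a mutual
attack with probability $b=n^{-\beta}$, where $\alpha,\beta>0$ and $\alpha\neq1$.
If $\alpha>1$ or $\beta\geq2\alpha$, then with high probability the preferred extensions are described
by a propositional formula of polynomial length. In these cases a list of the credulously accepted
arguments, which is of no help in the worst case, makes every membership query tractable.
For all other such $\alpha,\beta$ we reduce the worst case to the typical case: a scheme of any kind
that is concise with probability bounded away from zero yields concise encodings of {\em all}
systems, and implies $\NP\subseteq\Ppoly$. For $\alpha<1$ the boundary therefore lies at
$b\approx a^2$, the rate at which mutual attacks arise by chance. Under the non-uniform Exponential
Time Hypothesis we locate it to within a factor of order $\log\log n$.
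The main step is unconditional: beyond the boundary, any prescribed small set of arguments is, with high
probability, exactly the set left undecided by some admissible set.
\end{abstract}

{\bf Keywords:} Argument Systems, Preferred Extension, Knowledge Compilation, Random Digraphs

\section{Introduction}
The argument systems of Dung~\cite{dung} describe a dispute by a set of arguments and a record of
which attack which. The positions that can be held in the dispute, and cannot be enlarged, are its
preferred extensions.

\begin{definition}
An {\em argument system} $\HC=\langle\XC,\AC\rangle$ is a finite directed graph without loops. Its vertices
are {\em arguments}, and $v$ {\em attacks} $v'$ if $\langle v,v'\rangle\in\AC$. The attack is {\em mutual} if $v'$ also
attacks $v$, and {\em one-way} otherwise. For $S\subseteq\XC$ let $S^+$ be the set of arguments attacked by members
of $S$. Then $S$ is
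\begin{enumerate}
\item[a)] {\em conflict-free} if $S\cap S^+=\emptyset$;
\item[b)] {\em admissible} if it is conflict-free and all attackers of its members lie in $S^+$;
\item[c)] a {\em preferred extension} if it is admissible and has no admissible proper superset;
\item[d)] a {\em stable extension} if $S^+=\XC\setminus S$.
\end{enumerate}
We write $\PEC(\HC)$ for the set of preferred extensions. An argument in some preferred extension is
{\em credulously accepted}, and $\HC$ is {\em coherent} if all its preferred extensions are stable.
\end{definition}

Two decision problems will concern us.

\medskip\noindent
{\sc pref-ext}\\
{\bf Instance}: A system $\HC=\langle\XC,\AC\rangle$ and a set $S\subseteq\XC$.\\
{\bf Question}: Does $S$ belong to $\PEC(\HC)$?

\smallskip\noindent
{\sc pref-ext-inf}\\
{\bf Instance}: As above, together with the list of credulously accepted arguments of $\HC$.\\
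{\bf Question}: Does $S$ belong to $\PEC(\HC)$?

\medskip
The first problem is {\sc co-np}--complete~\cite{dt}. Dunne~\cite{dunne} asked whether, for a system
that will be queried many times, one expensive precomputation could produce a {\em concise} encoding of
$\PEC(\HC)$: a word of polynomial length from which each query is answered in polynomial time.
He showed that concise encodings which can also be verified efficiently do not exist in general
unless {\sc np} $=$ {\sc co-np}, and that {\sc pref-ext-inf} is {\sc co-np}--complete.
The latter remains true when every argument is credulously accepted~\cite{compact}.
He left open whether short propositional formulae for $\PEC(\HC)$ always exist, and whether
particular classes of systems can be encoded concisely.

In the worst case, the standard method for proving non-compilability~\cite{sk,cdls} excludes
concise encodings unless $\NP\subseteq\Ppoly$. That method uses systems built for the
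purpose, and says nothing about typical ones. This paper asks when precomputation works on a
typical system, if the encoding must still answer {\em every} query correctly.

We use the random model of Gao~\cite{gao}, which also underlies a benchmark generator~\cite{afgen}.
Each pair of arguments carries a one-way attack with probability $a$ in each direction, and a mutual
attack with probability $b$. If attacks are rare and independent then $b\approx a^2$, so the
{\em reciprocity} $\rho=b/a^2$ compares the number of mutual attacks with the number expected by chance.
For fixed $\eps>0$, $a\geq n^{-1+\eps}$ and $2a+b\leq n^{-\eps}$, our results are as follows.

\begin{center}
\begin{tabular}{l|p{7.6cm}}
Reciprocity & Preferred extensions of a typical system\\ \hline
$\rho\leq1-\eps$ & The empty set is the only one.\\
$1+\eps\leq\rho=O(1)$ & There are $n^{\Omega(\log n)}$ of them, but they have a formula of polynomial length,
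and {\sc pref-ext-inf} is tractable.\\
$\rho/\log\log n\to\infty$ & They have no concise encoding, unless the non-uniform Exponential Time Hypothesis fails.\\
$\rho\geq n^{\eps}$ & They have a concise encoding only if those of all systems do, and hence only if $\NP\subseteq\Ppoly$.
\end{tabular}
\end{center}

For example, among about $n^{3/2}$ random one-way attacks, $O(n)$ random mutual attacks are harmless,
whereas $n^{1.01}$ of them bring back the difficulty of the worst case. There is a second boundary:
when $b=n^{-\beta}$ with $0<\beta<1$, and assuming $\NP\not\subseteq\Ppoly$, concise encodings are lost as $na$
passes through $1$. In the cases classified by Corollary~\ref{cor:phase} below, and under the same assumption,
Dunne's proposal of supplying the credulously accepted arguments succeeds whenever any form of precomputation does.

It is not hard to find a small difficult subsystem inside a large random system. The obstacle is that a
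query can reach this subsystem only through an admissible set which attacks its outside attackers and
leaves the subsystem itself undecided. As the first row of the table shows, there may be no non-empty
admissible set at all. Our main technical result, Theorem~\ref{thm:reduct}, shows that the required sets exist as
soon as $\rho\geq 1+\eps$.

The closest earlier work is of two kinds. Stable extensions (kernels) of random digraphs were studied by
Fernandez de la Vega~\cite{vega} and Tomescu~\cite{tomescu}, and Gao~\cite{gao} proved that stable and non-empty preferred
extensions appear at a threshold which in our notation is $b=(a+b)^2$. As far as we know, these results
treat constant probabilities, where extensions have logarithmic size. We obtain Gao's threshold at
polynomial densities as a by-product. Phase transitions in knowledge compilation have been observed
experimentally~\cite{gyx,grm}, and proved for the compilation of random 2--{\sc cnf} formulae into ordered
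decision diagrams~\cite{cll}. That work concerns particular representations, whereas our conditional lower bounds apply to
all of them. The idea of a single fixed structure that stays hard under arbitrary preprocessing also appears in the
universal factor graphs of Feige and Jozeph~\cite{fj}.

Section 2 gives the definitions. Section 3 proves first the positive results and then the negative ones.
Section 4 describes the cases that remain open.

\section{Definitions}
Two arguments are {\em adjacent} if either attacks the other. The subsystem induced by $W\subseteq\XC$ is $\HC[W]$,
and $\|\HC\|=|\XC|+|\AC|$. The next definition is from~\cite{dunne}.

\begin{definition}
An {\em extension tractable encoding scheme} consists of a map $\eta$ from argument systems to binary words,
and a deterministic algorithm which, given $\eta(\HC)$ and $S$, decides whether $S\in\PEC(\HC)$ in time polynomial in
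$|\XC|+|\eta(\HC)|$. No bound is placed on the cost of computing $\eta$. The scheme is {\em concise} if
$|\eta(\HC)|$ is polynomial in $|\XC|$.
\end{definition}

Let $f_\HC$ be the Boolean function that is true exactly on the characteristic vectors of preferred
extensions. Let $L(\HC)$ be the least number of occurrences of literals in a $\{\wedge,\vee,\neg\}$-formula for $f_\HC$
(constants are free), and $C(\HC)$ the least size of a circuit for it. Formulae and circuits are extension tractable
encodings. Conversely, for any extension tractable scheme, fixing the input $\eta(\HC)$ in a circuit for its algorithm gives
\begin{equation}\label{eq:circuit}
C(\HC)\leq(|\XC|+|\eta(\HC)|)^{O(1)}.
\end{equation}

\begin{definition}
Let $a=a(n)>0$ and $b=b(n)\geq0$ satisfy $2a+b\leq1$. The {\em random system} $\HC(n,a,b)$ has $n$ arguments.
Independently for each pair $\{v,v'\}$, with probability $a$ only $v$ attacks $v'$; with probability $a$ only $v'$
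attacks $v$; with probability $b$ each attacks the other; and otherwise they are not adjacent. We write
\[
r=2a+b,\qquad \rho=b/a^2,\qquad \ell=\ln n .
\]
The model {\em admits concise encodings} if $\Pr[\,|\eta(\HC)|\leq n^K\,]\to1$ for some extension tractable scheme
and constant $K$. It {\em resists encoding} if $\liminf_n\Pr[\,|\eta(\HC)|\leq n^K\,]=0$ for every such scheme and every $K$.
\end{definition}

The lower limit is used because hypotheses such as $\NP\not\subseteq\Ppoly$ assert hardness only for
infinitely many lengths. The {\em non-uniform Exponential Time Hypothesis} states that for some $\xi>0$,
satisfiability of 3--{\sc cnf} formulae in $s$ variables has no circuits of size $O(2^{\xi s})$.

Throughout, $\eps\in(0,1/2]$ is fixed, implied constants may depend on it, and $n$ is large.
An event holds {\em with high probability} (whp) if its probability tends to $1$.
For a binomial variable $X$ of mean $\mu$ we use the Chernoff bounds $\Pr[X\geq t]\leq2^{-t}$ for $t\geq6\mu$ and
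$\Pr[X\leq0.9\mu]\leq e^{-\mu/200}$. We also use the local limit theorem: if the variance $V$ tends to infinity, then
$\Pr[X=i]\leq(1+o(1))/\sqrt{2\pi V}$ for all integers $i$, with equality when $|i-\mu|=o(\sqrt V)$.
The expected number of conflict-free $k$-sets is at most $(ne^{-r(k-1)/2})^k$, so
\begin{equation}\label{eq:cf}
\mbox{whp every conflict-free set has at most $4\ell/r$ members.}
\end{equation}

\subsubsection*{Labellings}
A {\em labelling} is a map $\sigma:\XC\to\{0,\frac12,1\}$ such that
\[
\sigma(v)=1-\max\{\sigma(v') : v'\mbox{ attacks }v\}
\]
for all $v$, where $\max\emptyset=0$. If $S=\sigma^{-1}(1)$ then $\sigma^{-1}(0)=S^+$. These are the complete
labellings of Caminada~\cite{caminada}, who showed that the preferred extensions are exactly the maximal sets of
the form $\sigma^{-1}(1)$.

\subsubsection*{Undecided Arguments}
The arguments left {\em undecided} by $S$ are those in $R(S)=\XC\setminus(S\cup S^+)$. An admissible set $S$ is
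{\em locally maximal} if no set $S\cup\{v\}$ with $v\notin S$ is admissible.

\begin{definition}
The {\em deficiency} $\delta(\HC)$ is the largest value of $|R(S)|$ over all non-empty locally maximal admissible sets $S$,
and is $0$ if there are none.
\end{definition}

\section{Properties of Encoding Schemes for Random Systems}
Both halves of the classification use the following known fact, called modularization in~\cite{bbu}.

\begin{lemma}\label{lem:reduct}
Let $T$ be admissible and $W=R(T)$. The admissible supersets of $T$ are the sets $T\cup E$ with $E$ admissible in $\HC[W]$.
Hence, for $E\subseteq W$, we have $T\cup E\in\PEC(\HC)$ if and only if $E\in\PEC(\HC[W])$. Moreover $T$ is locally maximal if and only if
every member of $W$ has a one-way attacker in $W$.
\end{lemma}
\begin{proof}
All attackers of $T$ lie in $T^+$, so there are no attacks between $T$ and $W$. A conflict-free superset of $T$
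has the form $T\cup E$ with $E\subseteq W$. Attackers of $E$ outside $W$ are attacked by $T$, while those in $W$ can be
attacked only by $E$. This gives the first two claims. For the third, $\{v\}$ is admissible in $\HC[W]$ exactly when $v$
attacks each of its attackers in $W$.
\end{proof}

\subsection{Cases with Concise Encodings}

\begin{lemma}\label{lem:def}
Every $n$-argument system has $L(\HC)\leq2^{\delta(\HC)}n^{O(1)}$. There is an algorithm for {\sc pref-ext-inf}, correct on all
instances, that takes time $2^{\delta(\HC)}n^{O(1)}$.
\end{lemma}
\begin{proof}
The empty set is preferred exactly when no argument is credulously accepted. For $S\neq\emptyset$ the algorithm
rejects unless $S$ is a locally maximal admissible set. If it is, the algorithm tests each of the at most $2^{\delta(\HC)}$
supersets of $S$ within $S\cup R(S)$.

In the formula the value at $S=\emptyset$ is a constant. For $I\subseteq\{1,\ldots,\delta(\HC)\}$ let $R_I$ consist of those members
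of $R(S)$ whose rank within $R(S)$, in a fixed ordering of $\XC$, lies in $I$. A non-empty $S$ is preferred exactly when it is
admissible, $|R(S)|\leq\delta(\HC)$, and no $S\cup R_I$ is an admissible proper superset of $S$. Admissibility and membership of
$R(S)$ have formulae of polynomial length, as do all symmetric functions~\cite{wegener}. So for each $I$ the condition has a formula of
polynomial length.
\end{proof}

\begin{theorem}\label{thm:easy}
Let $\HC=\HC(n,a,b)$.
\begin{enumerate}
\item[a)] If $a\leq(1-\eps)/n$, then whp $\delta(\HC)\leq\ell$.
\item[b)] If $a\geq n^{-1+\eps}$ and $b\leq a$, then whp $\delta(\HC)=O(1+\rho\ell)$.
\item[c)] If $a\geq n^{-1+\eps}$ and $\rho\leq1-\eps$, then whp $\PEC(\HC)=\{\emptyset\}$.
\end{enumerate}
Thus in case (a), and in case (b) with $\rho=O(1)$, whp $L(\HC)=n^{O(1)}$ and the algorithm of Lemma~\ref{lem:def} takes
polynomial time for every $S$.
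\end{theorem}
\begin{proof}
(a) Let $S$ be locally maximal and $v_1\in R(S)$. By Lemma~\ref{lem:reduct} we can follow one-way attacks backwards from $v_1$ until an
argument repeats. This gives distinct $v_1,\ldots,v_i$ with one-way attacks from $v_{j+1}$ to $v_j$ for all $j<i$, and from one
of the earlier arguments to $v_i$. The expected number of such configurations in $\HC$ is at most $\sum_i i(na)^i\leq\eps^{-2}$.
By Markov's inequality, whp there are at most $\ell$ possible arguments $v_1$.

(b) Put $p=a+b$, so that $p\leq2a$ and $p\leq2/3$. By (\ref{eq:cf}) we need consider only sets $S$ of size $k$ with
$1\leq k\leq2\ell/a$. An argument outside $S$ is unattacked by $S$ with probability $x=(1-p)^k$, and is adjacent to no member of $S$
with probability $y=(1-r)^k$. Different arguments behave independently. Since $1-p\geq e^{-6a}$ and $1-r\leq(1-p)(1-a)$,
\begin{equation}\label{eq:xy}
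x\geq e^{-6ak}\geq n^{-12},\qquad y\leq xe^{-ak}\leq x^{7/6}.
\end{equation}

First take those $k$ with $nax\geq\ell^4$. An outside argument attacks $S$ without being attacked by it with probability
$x-y\geq xak/(1+ak)\geq xak/(3\ell)$. As $n-k\geq n/2$, the set $S$ is admissible with probability at most $e^{-k\ell^3/6}$.
There are at most $n^k$ choices of $S$, so whp no set of any such size is admissible.

Now take those $k$ with $nax<\ell^4$. Here $|R(S)|$ is binomial with mean below $\ell^4/a$, and there are $\exp(O(\ell^2/a))$ sets $S$.
So whp all of them have $|R(S)|\leq6\ell^4/a$. For a given $s$-set, the probability that each member has a one-way attacker in the
set is at most $(as)^s$, because the attacks involved lie on distinct pairs. Hence for $s\leq6\ell^4/a$ the expected number of
locally maximal admissible sets with $|S|=k$ and $|R(S)|=s$ is at most
\[
\binom n{k+s}\binom{k+s}s(1-r)^{\binom k2}\,y^s\,(1-x)^{n-k-s}(as)^s .
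\]
Write $1-r=(1-p)^2(1+\kappa)$, where $\kappa=(b-p^2)/(1-p)^2$. Then $(1-r)^{\binom k2}\leq x^{k-1}e^{\kappa\binom k2}$.
We also have $\binom n{k+s}x^{k+s}(1-x)^{n-k-s}\leq1$ and $\binom{k+s}ss^s\leq(e(k+s))^s$. With (\ref{eq:xy}), the expectation is at most
\begin{equation}\label{eq:first}
n^{12}\,e^{\kappa\binom k2}\bigl(e\,a(k+s)\,x^{1/6}\bigr)^s\ \leq\ n^{12}\,e^{\kappa\binom k2}\,n^{-\eps s/7},
\end{equation}
since $a(k+s)\leq7\ell^4$ and $x\leq\ell^4n^{-\eps}$. Finally $\kappa\leq9b$, so $\kappa\binom k2\leq18\rho\ell^2$. The sum of
(\ref{eq:first}) over $k$ and over $s\geq7(15+18\rho\ell)/\eps$ is therefore $o(1)$.

(c) Here $b\leq a$, so the proof of (b) applies, and $\kappa\leq-\eps a^2$. In the second range of $k$,
(\ref{eq:xy}) and $x\leq\ell^4n^{-\eps}$ give $ak\geq\eps\ell/7$. Thus (\ref{eq:first}) is $e^{-\Omega(\ell^2)}$ for all $k$ and $s$.
Every preferred extension is locally maximal, so whp none is non-empty.
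\end{proof}

Part (b) includes the uniform distribution on all systems, $a=b=1/4$. When attacks are exactly independent, even
the plain table of extensions is short, however sparse the system. The proof is a count by types, of the kind
used for random Boolean networks, e.g.~\cite{st}.

\begin{theorem}\label{thm:indep}
If each possible attack is present independently with probability $p=p(n)\in(0,1/2]$, then whp $|\PEC(\HC)|\leq n^{11}$.
\end{theorem}
\begin{proof}
Let $q=1-p$. A map taking the value $1$ on $k$ arguments and $\frac12$ on $s$ arguments is a labelling with probability at most
\[
(q^{k+s-1})^k\,\bigl(q^k(1-q^s)\bigr)^s\,(1-q^k)^{n-k-s}.
\]
The numbers $q^{k+s}$, $q^k(1-q^s)$ and $1-q^k$ sum to $1$. By the multinomial theorem the expected number of labellings with given $k,s$
is at most $q^{-k}$. By (\ref{eq:cf}) only $k\leq4\ell/p$ matters, and then $q^{-k}\leq n^8$. Sum over $k,s$ and apply Markov's inequality.
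\end{proof}

\subsection{Prescribing the Undecided Arguments}
From now on let
\[
\gamma=\eps/20,\qquad c=\eps^3/10^5,\qquad \rho_*=\min\{\rho,n^\gamma\}.
\]

\begin{theorem}\label{thm:reduct}
Let $\HC=\HC(n,a,b)$, where $n^{-1+\eps}\leq r\leq n^{-\eps}$ and $\rho\geq1+\eps$. Let $W$ be a set of $w\leq c\rho_*\ell$
arguments, chosen in advance. Then whp $\HC[\XC\setminus W]$ has $\exp(\Omega(\rho_*\ell^2))$ stable extensions $T$ with no
member adjacent to a member of $W$. Each such $T$ is admissible in $\HC$ and has $R(T)=W$. The error probability tends to $0$ uniformly in $W$.
\end{theorem}

The idea is to separate the independent attacks from a few surplus mutual ones. The independent attacks send a set $T$ to the set
$U$ of arguments it fails to attack. Choosing one side of each surplus mutual attack inside $U$ gives a new set, and if this is $T$ again then $T$ is stable.
The number of such choices makes up for the improbability that $U$ avoids all neighbours of $W$. Two solutions may
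share polynomially many arguments, so the second moment has to be summed over a wide range of overlaps. We do this by a telescoping argument.

\begin{proof}
The assertion that $T$ is admissible with $R(T)=W$ is immediate. We prove existence in six steps. All estimates are uniform in $W$.

\smallskip\noindent{\em Step 1: separating the attacks.}
If $b\leq a$ then $b/r^2\geq\rho/9$, and otherwise $b/r^2\geq1/(3r)\geq n^\eps/3$. In both cases $b/r^2\geq\rho_*/9$. Put
$b_0=\eps\rho_*r^2/27$, so that $b_0\leq\eps b/3$ and $b_0=o(r)$. Define $p$ and $q=1-p$ by $q^2(1-b_0)=1-r$. Then $p\sim r/2$.

Let $D$ be a random digraph on $\XC$ in which each arc, {\em including each loop}, is present independently with probability $p$.
Let $M$ be an independent random undirected graph on $\XC$ with edge probability $b_0$. Take as attacks the arcs of $D$ other than loops,
and both directions of each edge of $M$. In this system $\HC_0$ a pair is adjacent with probability $r$, and carries a one-way attack in
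a given direction with probability
\[
a_0=pq(1-b_0)=\sqrt{(1-r)(1-b_0)}-(1-r).
\]
The inequality $a_0\geq a$ is equivalent to $(1-r)(b-b_0)\geq a^2$. This holds because $r\to0$ and $(1-\eps/3)(1+\eps)>1$.
We therefore obtain $\HC(n,a,b)$ by making each one-way attack of $\HC_0$ mutual, independently, with probability $1-a/a_0$.
Doing so changes no adjacency and destroys no stable extension. It suffices to prove the theorem for $\HC_0$.

\smallskip\noindent{\em Step 2: parameters.}
Reveal $D$ and $M$ on the pairs between $W$ and $\XC\setminus W$. Let $N$ be the set of arguments outside $W$ adjacent to a member of $W$.
By Chebyshev's inequality, whp $|N|\leq2wnr$. Fix such an outcome, and put $Y=\XC\setminus(W\cup N)$ and $m=|Y|$. As $wr\to0$ we have $m\sim n$.

Let $k$ be the least integer with $k\geq mq^k$, and set
\[
x=q^k,\qquad g=\lceil b_0k^2/2\rceil,\qquad u=k+g,\qquad J=\lfloor kn^{-2\gamma}\rfloor .
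\]
The choice of $k$ gives $pk\sim\ln(np)$ and $0\leq k-mx\leq1+pk$. It follows that
\begin{equation}\label{eq:par}
\begin{gathered}
pk\leq\ell,\qquad \eps\ell\leq rk\leq2\ell,\qquad k\geq n^{20\gamma},\qquad x\sim k/n,\qquad x\leq n^{-19\gamma},\\
x|N|\leq8w\ell,\qquad \eps^3\rho_*\ell^2/54\ \leq\ g\ \leq\ n^\gamma\ell^2 .
\end{gathered}
\end{equation}

\smallskip\noindent{\em Step 3: the first moment.}
For a $k$-set $T\subseteq Y$, let $U(T)$ be the set of arguments of $\XC\setminus W$ that receive no arc of $D$ from $T$.
Because $D$ has loops, every argument of $\XC\setminus W$, whether in $T$ or not, lies in $U(T)$ independently with probability $x$.

Call a $u$-set $U\subseteq Y$ {\em matched} if $M$ has exactly $g$ edges inside $U$ and these are pairwise disjoint. For matched $U$, let $\TC(U)$
consist of the $2^g$ sets obtained from $U$ by deleting one end of each of these edges. Call $T$ {\em good} if $U(T)$ is a matched
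$u$-subset of $Y$ and $T\in\TC(U(T))$.

A good set is conflict-free. Within $\XC\setminus W$ it attacks the arguments outside $U(T)$ through $D$, and those of $U(T)\setminus T$ through $M$.
It also avoids $N$. So good sets have the required properties. Let $Z$ be $2^{-g}$ times the number of good sets.

The distribution of $U(T)$ does not depend on $T$, and is independent of $M$. Summing first over $T\in\TC(U)$ and then over $U$ gives
$\E Z=\theta\tau$. Here $\theta$ is the probability that $U(T)$ is a $u$-subset of $Y$, and $\tau$ is the probability that a given $u$-set is matched.
Since $|u-mx|=o(\sqrt k)$,
\[
\theta=(1-x)^{|N|}\Pr[\Bin(m,x)=u]\sim\frac{(1-x)^{|N|}}{\sqrt{2\pi k}} .
\]
Since $g^2/k\to0$, the number $\mu=b_0u^2/2$ equals $g+O(1)$, and
\[
\tau=\frac{u!}{(u-2g)!\,2^gg!}\;b_0^{\,g}(1-b_0)^{\binom u2-g}\sim\frac{\mu^ge^{-\mu}}{g!}\sim\frac1{\sqrt{2\pi g}} .
\]
By (\ref{eq:par}) and the choice of $c$ we have $(1-x)^{|N|}\geq e^{-16w\ell}\geq e^{-g/100}$. As $\ell=o(g)$,
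\begin{equation}\label{eq:mean}
\E Z=\theta\tau\geq e^{-g/50}.
\end{equation}
We shall show that $\E Z^2\leq(1+o(1))\theta^2\tau^2$. Chebyshev's inequality then gives whp at least
$2^{g-1}e^{-g/50}=\exp(\Omega(\rho_*\ell^2))$ good sets, as required.

\smallskip\noindent{\em Step 4: a formula for the second moment.}
Suppose $|T\cap T'|=z$, and let $y_z=q^{2k-z}$. Independently, each argument of $\XC\setminus W$ lies in both $U(T)$ and $U(T')$ with probability $y_z$,
in a specified one of them alone with probability $x-y_z$, and in neither with probability $1-2x+y_z$. The joint distribution thus depends only on $z$.

Let $Q(z,j)$ be the probability that $U(T)$ and $U(T')$ are $u$-subsets of $Y$ with $j$ common members.
For fixed $u$-sets $U,U'\subseteq Y$ with $j$ common members, let $\tau_j$ be the probability that both are matched. Let $B(j,z)$ be the
probability that both are matched and that independent uniform choices of $T\in\TC(U)$ and $T'\in\TC(U')$ have $z$ common members.
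By symmetry these do not depend on the choice of $U,U'$. Summing in the same order as in Step 3,
\begin{equation}\label{eq:second}
\E Z^2=\sum_{j,z}Q(z,j)\,B(j,z).
\end{equation}
Note that $\sum_zB(j,z)=\tau_j$, and that $B(j,z)=0$ unless $j-2g\leq z\leq j$.

\smallskip\noindent{\em Step 5: the terms with $j>J$.}
We claim that each is at most $e^{-g/10}$. We may assume $z\leq j$. Put $d=k-z$. Given $U(T)$, each of its members lies in $U(T')$ independently
with probability $q^d$, so $Q(z,j)\leq\Pr[\Bin(u,q^d)=j]$.

Suppose $d\leq g/10$. No edge of $M$ has both ends in $T\in\TC(U)$. So each of the $g$ independent choices defining $T'$ keeps an argument outside $T$
with probability at least $1/2$. By Hoeffding's inequality,
\[
B(j,z)\leq\Pr[\Bin(g,1/2)\leq g/10]\leq e^{-0.32g}.
\]

Suppose $g/10<d\leq k/2$. The variable $\Bin(u,1-q^d)$ has mean $\mu'\geq0.63\min\{pkd,k\}$. As $pk\to\infty$ and $g=o(k)$, we have $\mu'/g\to\infty$ and
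\[
u-j\leq d+g\leq\min\{11d,\,0.51k\}\leq0.9\mu' .
\]
Hence $Q(z,j)\leq e^{-\mu'/200}\leq e^{-g}$.

Suppose $d>k/2$. Then $uq^d\leq u\sqrt x=o(J)$, so $Q(z,j)\leq2^{-J}\leq e^{-g}$.

This proves the claim. There are at most $n^2$ terms, so by (\ref{eq:mean}) their sum is $o(\theta^2\tau^2)$.

\smallskip\noindent{\em Step 6: the terms with $j\leq J$.}
Here $z\leq J$. Since $pJ\to0$, we have $x^2\leq y_z\leq(1+o(1))x^2$.

Let $\theta_z=\sum_jQ(z,j)$, the sum being over all $j$. Condition on $U(T)$ being a particular $u$-subset of $Y$. Every other argument of $\XC\setminus W$
then lies in $U(T')$ independently with probability $x'=(x-y_z)/(1-x)$, and $x-x^2\leq x'\leq x$. As $x^2|N|\to0$, the set $U(T')$ avoids $N$ with probability
$(1+o(1))(1-x)^{|N|}$. Whatever $U(T')\cap U(T)$ may be, $U(T')$ then has size $u$ only if an independent $\Bin(m-u,x')$ variable takes one specified value.
This variable has variance $(1+o(1))k$, so
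\begin{equation}\label{eq:theta}
\theta_z\leq(1+o(1))\theta^2 .
\end{equation}

For real $t$ let $\nu_t$ be the probability distribution on $\{0,\ldots,u\}$ with $\nu_t(j)$ proportional to $\binom uj\binom{m-u}{u-j}e^{tj}$.
The description in Step 4 shows that
\[
Q(z,j)=\theta_z\,\nu_{t_z}(j),\qquad\mbox{where}\quad t_z=\ln\frac{y_z(1-2x+y_z)}{(x-y_z)^2}.
\]
We have $t_0=0$. In the present range the derivative of the last expression with respect to $\ln y_z$ is $1+o(1)$, and $\ln y_{z+1}-\ln y_z\sim p$.
Hence $0\leq t_{z+1}-t_z\leq2p$ for $z<J$, and $t_J=o(1)$.

Let $0\leq t\leq t_J$. Taking ratios of consecutive terms,
\[
(i+1)\,\nu_t(i+1)=\lambda_i\,\nu_t(i),\qquad\mbox{where}\quad\lambda_i=\frac{e^t(u-i)^2}{m-2u+i+1}.
\]
The $\lambda_i$ decrease with $i$ and are at most $\Lambda=2u^2/(m-2u)=O(kx)$. The mean of $\nu_t$ is therefore
$\mu_t=\sum_i\lambda_i\nu_t(i)\leq\Lambda\leq J$. Also
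\[
\frac{d}{dt}\,\nu_t(i)=(i-\mu_t)\,\nu_t(i).
\]
Thus $|\frac d{dt}\ln\nu_t(j)|\leq J$ for $j\leq J$. By (\ref{eq:par}), $pgJ\to0$, and so
\begin{equation}\label{eq:flat}
\nu_t(j)=(1+o(1))\,\nu_{t_j}(j)\qquad\mbox{whenever $j\leq J$ and $|t-t_j|\leq4pg$.}
\end{equation}
This applies to $t=t_z$ for $j-2g\leq z\leq j$.

Next consider $\tau_j$. The probability that $M$ has an edge inside $U\cap U'$ is at most $b_0J^2\leq2gn^{-4\gamma}=o(\tau^2)$.
Given that it has none, $U$ and $U'$ are matched independently. So $\tau_j\leq(1+o(1))\tau^2$.
With (\ref{eq:theta}) and (\ref{eq:flat}), the terms of (\ref{eq:second}) with $j\leq J$ sum to at most
\[
(1+o(1))\,\theta^2\tau^2A,\qquad\mbox{where}\quad A=\sum_{j=0}^J\nu_{t_j}(j).
\]

It remains to show that $A\leq1+o(1)$. Let $F_t(j)=\sum_{i\leq j}\nu_t(i)$. Then
\[
-\frac d{dt}F_t(j)=\sum_{i\leq j}(\mu_t-i)\nu_t(i)=\lambda_j\nu_t(j)+\sum_{i\leq j}(\mu_t-\lambda_i)\nu_t(i)\ \leq\ \Lambda\,\nu_t(j).
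\]
The inequality holds because the $\lambda_i$ are decreasing and have average $\mu_t$, so that the last sum is not positive.
Integrate from $t_j$ to $t_{j+1}$ and use (\ref{eq:flat}). For $j<J$ this gives
$F_{t_j}(j)-F_{t_{j+1}}(j)\leq3p\Lambda\,\nu_{t_j}(j)$. Therefore
\[
A=\sum_{j=0}^J\bigl(F_{t_j}(j)-F_{t_j}(j-1)\bigr)
=F_{t_J}(J)+\sum_{j=0}^{J-1}\bigl(F_{t_j}(j)-F_{t_{j+1}}(j)\bigr)\leq1+3p\Lambda A .
\]
As $p\Lambda=O(\ell x)=o(1)$, we obtain $A\leq1+o(1)$, which completes the proof.
\end{proof}

\subsection{Reducing the Worst Case to the Typical Case}
We now arrange for the undecided arguments to simulate a system of our choice. Take any system in which each argument has at most two
attackers and attacks at most two arguments, and replace each attack by a directed path of $h$ attacks through new arguments.
We call the result an {\em $h$-subdivision}. The original arguments are its {\em nodes} and the paths are its {\em links}.
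For $h\geq3$ it has no mutual attacks.

\begin{lemma}\label{lem:sim}
For every system $\GC$ and odd $h\geq3$ there is an $h$-subdivision $\FC$, with at most $10h\|\GC\|$ arguments, such that $f_\GC$ is obtained
from $f_\FC$ by replacing each variable with a formula of length at most $\|\GC\|$.
\end{lemma}
\begin{proof}
Suppose each member of a set $P$ attacks each member of a set $P'$. To insert a {\em relay}, delete these attacks and add new arguments $y,y'$, with attacks
from all of $P$ to $y$, from $y$ to $y'$, and from $y'$ to all of $P'$. The labelling equations at the new arguments say that
$\sigma(y)=1-\max_P\sigma$ and $\sigma(y')=\max_P\sigma$. Given these, the equations at the old arguments are unchanged.
So restriction is a bijection from the new labellings to the old.

First, while some $v$ has more than two attackers, insert a relay from two of them to $v$. Then, while some $v$ attacks more than two arguments, insert a relay
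from $v$ to two of them. This takes at most $2\|\GC\|$ relays, and leaves at most $5\|\GC\|$ arguments and $10\|\GC\|$ attacks. Finally lengthen each attack by
$(h-1)/2$ relays. The result is an $h$-subdivision $\FC$ of the stated size.

For each argument $v$ of $\FC$ there is a set $P_v$ of arguments of $\GC$ such that either $\sigma(v)=\max_{P_v}\sigma$ in all labellings, or
$\sigma(v)=1-\max_{P_v}\sigma$ in all labellings. This follows by induction, starting from $P_v=\{v\}$: in the first stage $P$ consists of arguments of the first kind,
and afterwards $P$ is a singleton.

For a set $S$ of arguments of $\GC$, let $S^*$ contain an argument $v$ of the first kind when $P_v\cap S\neq\emptyset$, and one of the second kind when
$P_v\subseteq S^+$ in $\GC$. Each condition has a formula of length at most $\|\GC\|$. The map $S\mapsto S^*$ is monotone, and $S^*$ meets the arguments of $\GC$ in $S$.
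It takes the sets $\sigma^{-1}(1)$ of $\GC$ onto those of $\FC$. Hence $S\in\PEC(\GC)$ if and only if $S^*\in\PEC(\FC)$.
\end{proof}

\begin{theorem}\label{thm:transfer}
Let $\HC=\HC(n,a,b)$, where $a\geq(1+\eps)/n$, $n^{-1+\eps}\leq r\leq n^{-\eps}$ and $\rho\geq1+\eps$. Let $h$ be the least odd integer with $(na)^h\geq n^2$.
\begin{enumerate}
\item[a)] For each $h$-subdivision $\FC$ with at most $c\rho_*\ell$ arguments, whp $\HC$ has a non-empty admissible set $T$ such that $\HC[R(T)]$ is isomorphic to $\FC$.
\item[b)] For each system $\GC$ with $\|\GC\|\leq c\rho_*\ell/(10h)$, whp
\[
L(\GC)\leq\|\GC\|\cdot L(\HC)\qquad\mbox{and}\qquad C(\GC)\leq C(\HC)+n .
\]
\end{enumerate}
The error probabilities tend to $0$ uniformly in $\FC$ and $\GC$.
\end{theorem}
\begin{proof}
(a) Note that $h\geq3$, and that the number $w$ of arguments of $\FC$ is at most $n^\gamma\ell\leq n^{1/40}\ell$. Let $X$ count the injections of the arguments of $\FC$ into $\XC$
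that are isomorphisms onto induced subsystems. We first show that $\E X^2\leq(1+o(1))(\E X)^2$.

The overlap of two injections defines a partial injection $\psi$ from $\FC$ to itself, with some domain $I$. Both injections can be counted by $X$ only if $\psi$ is an
isomorphism between induced subsystems. In that case their joint probability is at most $a^{-e(I)}(1-r)^{-w^2}$ times the product of their probabilities,
where $e(I)$ is the number of attacks in $\FC[I]$. The proportion of pairs of injections that give $\psi$ is at most $(n-w)^{-|I|}$. Since $rw^2\to0$ and $w^2/n\to0$,
\[
\frac{\E X^2}{(\E X)^2}\leq(1+o(1))\sum_\psi n^{-|I|}a^{-e(I)}\leq(1+o(1))\exp\Bigl(\sum_{\psi\ \mathrm{connected}}n^{-|I|}a^{-e(I)}\Bigr).
\]
Here $\psi$ is called connected if $\FC[I]$ is non-empty and weakly connected. The second inequality holds because the summand is multiplicative over components.

Let $\psi$ be connected, and suppose that $I$ contains exactly $t$ entire links. Then $e(I)\geq th$. Deleting one attack from each of these links leaves a forest, so
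$e(I)-|I|\leq t-1$. Thus
\[
n^{-|I|}a^{-e(I)}=n^{e(I)-|I|}(na)^{-e(I)}\leq n^{t-1}n^{-2t}=n^{-(t+1)} .
\]
By connectedness $I$ contains at most $t+1$ nodes. So it is covered by $4(t+1)$ directed paths of $\FC[I]$, repetitions allowed, each having at most $h$ attacks.
These paths and their images determine $\psi$. There are at most $2w^2$ such paths in $\FC$, since a path is determined by its start, its length, and its choice of exit from at most one node.
So the number of connected $\psi$ with this value of $t$ is at most $(2w^2)^{8(t+1)}\leq n^{(t+1)/2}$. The sum over connected $\psi$ is at most
$\sum_{t\geq0}n^{-(t+1)/2}=o(1)$. Hence whp $X>\E X/2$.

Let $X'$ count those of the $X$ injections whose image $W$ has no set $T$ as in Theorem~\ref{thm:reduct}. Whether such a $T$ exists depends only on the pairs that are not inside $W$.
It is thus independent of $\HC[W]$, and Theorem~\ref{thm:reduct} gives $\E X'=o(\E X)$. So whp $X'<\E X/2<X$, which proves (a).

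(b) Apply (a) to the system $\FC$ of Lemma~\ref{lem:sim}. By Lemma~\ref{lem:reduct}, setting the variables of $T$ to true and those of $T^+$ to false turns $f_\HC$ into $f_\FC$.
The formulae of Lemma~\ref{lem:sim} then turn it into $f_\GC$, and together they need $O(w\|\GC\|)\leq n$ gates.
\end{proof}

For completeness we record the worst-case construction that we need. It is the reduction of~\cite{dt,dunne}, with some variables set by the query as in~\cite{sk,cdls}.

\begin{lemma}\label{lem:worst}
For each {\sc cnf} formula $\Phi(\mathbf y,\mathbf z)$ there is a system $\GC_\Phi$, of size linear in that of $\Phi$, such that $\neg\exists\mathbf z\,\Phi(\mathbf y,\mathbf z)$
is obtained from $f_{\GC_\Phi}$ by substituting literals and constants.
\end{lemma}
\begin{proof}
The arguments are the literals, the clauses, and two more, $\phi$ and $\chi$. Complementary literals attack each other. Each literal attacks the clauses containing it,
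each clause attacks $\phi$, and $\phi$ attacks $\chi$. Finally $\chi$ attacks all clauses and all $\mathbf z$-literals.

An admissible set containing a clause or a $\mathbf z$-literal must contain $\phi$. So no admissible set contains a clause, and therefore none contains $\chi$.
The set $S$ of $\mathbf y$-literals true under an assignment is admissible. An admissible proper superset must contain $\phi$, and so must contain a consistent set of literals meeting every clause.
Conversely, $\phi$ and the true literals of a satisfying assignment form an admissible set. So $S$ is preferred exactly when the assignment has no satisfying extension.
\end{proof}

\begin{theorem}\label{thm:hard}
Let $\HC=\HC(n,a,b)$, where $a\geq(1+\eps)/n$ and $n^{-1+\eps}\leq r\leq n^{-\eps}$.
\begin{enumerate}
\item[a)] Suppose $\rho\geq n^\eps$. Then $\liminf_n\Pr[L(\HC)\leq n^K]>0$ for some $K$ if and only if $L(\GC)$ is polynomially bounded over {\em all} systems $\GC$.
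The same holds with $C$ in place of $L$. The model resists encoding unless $\NP\subseteq\Ppoly$.
\item[b)] Suppose $a\geq n^{-1+\eps}$ and $\rho/\ln\ln n\to\infty$. Then the model resists encoding unless the non-uniform Exponential Time Hypothesis fails.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Here $\rho_*=n^\gamma$ and $h=O(\ell)$, so Theorem~\ref{thm:transfer}(b) covers every $\GC$ with $\|\GC\|\leq n^{\gamma/2}$. Suppose the lower limit is positive.
Given a sufficiently large $\GC$, take $n=\lceil\|\GC\|^{2/\gamma}\rceil$. Some $\HC$ then satisfies both $L(\HC)\leq n^K$ and the conclusion of Theorem~\ref{thm:transfer}(b).
So $L(\GC)\leq\|\GC\|^{O(1)}$. The converse is trivial, and the argument for $C$ is the same.

If the model does not resist encoding, then by (\ref{eq:circuit}) the lower limit for $C$ is positive for some $K$, and so $C(\GC)$ is polynomially bounded. By Cook's theorem,
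the words of a given length in an {\sc np} language are the solutions of $\exists\mathbf z\,\Phi(\mathbf y,\mathbf z)$ for a {\sc cnf} formula $\Phi$ of polynomial size.
Lemma~\ref{lem:worst} now gives $\NP\subseteq\Ppoly$.

(b) Suppose the model does not resist encoding, so that $\liminf_n\Pr[C(\HC)\leq n^K]>0$ for some $K\geq1$. Fix any $\xi>0$.
By the Sparsification Lemma~\cite{ipz}, a 3--{\sc cnf} formula in $s$ variables can be written, in time $2^{\xi s}s^{O(1)}$, as a disjunction of at most $2^{\xi s}$
3--{\sc cnf} formulae with $O_\xi(s)$ clauses each.

Valiant's universal circuit~\cite{valiant} has size $O_\xi(s\log s)$ and evaluates any one of these sparse formulae when its control bits $\mathbf y$ are suitably set.
The setting can be found in polynomial time. Introducing a variable for each gate gives a {\sc cnf} formula $\Phi(\mathbf y,\mathbf z)$ of size $O_\xi(s\log s)$ such that
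$\exists\mathbf z\,\Phi$ holds exactly when the sparse formula described by $\mathbf y$ is satisfiable.

Take $n=\lceil2^{\xi s}\rceil$. Now $h=O(1)$ and $\|\GC_\Phi\|=O_\xi(\ell\ln\ell)=o(\rho_*\ell)$. As in (a), Theorem~\ref{thm:transfer}(b) gives
$C(\GC_\Phi)\leq n^K+n$ for all large $s$. So satisfiability of 3--{\sc cnf} formulae has circuits of size $2^{O(K\xi s)}$ for all large $s$, with an absolute constant in the exponent.
Since $\xi$ was arbitrary, the hypothesis fails.
\end{proof}

Part (a) shows that, in this range, Dunne's question about formula length~\cite[Problem~1]{dunne} has the same answer for typical systems as for all systems.
Combining the positive and negative results gives the classification stated in the abstract.

\begin{corollary}\label{cor:phase}
Assume $\NP\not\subseteq\Ppoly$, and let $b=n^{-\beta}$ with $\beta>0$ constant.
\begin{enumerate}
\item[a)] Let $a=n^{-\alpha}$ with $\alpha>0$ constant and $\alpha\neq1$. The model admits concise encodings if $\alpha>1$ or $\beta\geq2\alpha$, and otherwise resists encoding.
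\item[b)] Let $a=d/n$ with $d>0$ constant, and let $\beta<1$. The model admits concise encodings if $d<1$, and resists encoding if $d>1$.
\end{enumerate}
The positive statements need no assumption. In each positive case, whp $L(\HC)$ is polynomial and {\sc pref-ext-inf} is decided in polynomial time for every $S$.
\end{corollary}
\begin{proof}
For small enough $\eps$, each positive case falls under Theorem~\ref{thm:easy} and each negative case under Theorem~\ref{thm:hard}(a).
\end{proof}

We also obtain the threshold for stable extensions, and find that the bound of Theorem~\ref{thm:easy}(b) is tight when $1+\eps\leq\rho\leq n^\gamma$ and $r\leq n^{-\eps}$.

\begin{corollary}\label{cor:stable}
Let $a\geq n^{-1+\eps}$ and $r\leq n^{-\eps}$. If $\rho\leq1-\eps$, then whp $\HC(n,a,b)$ has no stable extension. If $\rho\geq1+\eps$, then whp it has
$\exp(\Omega(\rho_*\ell^2))$ stable extensions and is not coherent. If $1+\eps\leq\rho\leq n^\gamma$, then whp its deficiency is $\Theta(\rho\ell)$.
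\end{corollary}
\begin{proof}
The claims about stable extensions follow from Theorem~\ref{thm:easy}(c) and from Theorem~\ref{thm:reduct} with $W=\emptyset$. As $h=O(1)$, some directed cycle of odd length
between $c\rho_*\ell/2$ and $c\rho_*\ell$ is an $h$-subdivision. Its only admissible set is empty. By Lemma~\ref{lem:reduct}, the set $T$ given by Theorem~\ref{thm:transfer}(a)
is preferred but not stable, and shows that $\delta(\HC)\geq c\rho_*\ell/2$. If $\rho\leq n^\gamma$ then $b\leq a$, and Theorem~\ref{thm:easy}(b) gives the upper bound.
\end{proof}

\section{Conclusions}
At the densities studied here, and under the stated complexity assumptions, the value of precomputation depends on how often attacks are returned.
If this happens at most a constant multiple as often as by chance, then every non-empty preferred extension leaves only logarithmically many arguments undecided.
A single precomputed bit, saying whether any argument is credulously accepted, then suffices. If it happens polynomially more often, and an argument has on average at least
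$1+\eps$ one-way attackers, then a typical system can simulate an arbitrary system of size $n^{\Omega(1)}$.

This has a consequence for experiments. Systems generated with independent attacks, of probability at most $1/2$, have short tables by Theorem~\ref{thm:indep}. They cannot display
the difficulty of encoding, although a vanishing proportion of additional mutual attacks may produce it. Corollary~\ref{cor:stable} also bears on a question discussed
in~\cite{dung,dunne}, whether natural systems can have stable extensions without being coherent. In the range of that corollary, almost all systems with $\rho\geq1+\eps$ do.

Our lower bounds do not cover $r=n^{-o(1)}$ or average degree $n^{o(1)}$. In the latter range the overlap of two extensions is no longer a polynomially small fraction of their size,
which the proof of Theorem~\ref{thm:reduct} requires.

\begin{problem}
For which constants $d>1$ and $d'>0$ does $\HC(n,d/n,d'/n)$ admit concise encodings?
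\end{problem}

A narrow gap also remains between $\rho=O(1)$ and $\rho/\ln\ln n\to\infty$. It comes only from the logarithmic overhead of universal circuits.
If there are systems of every size $s$ with $C(\GC)=2^{\Omega(s)}$, then Theorem~\ref{thm:transfer}(b) excludes concise encodings, at the densities of
Theorem~\ref{thm:hard}(b), whenever $\rho\to\infty$.

Finally, we have not shown that the encodings of Theorem~\ref{thm:easy}(b) are {\em effective} in the sense of~\cite{dunne}, that is, that their correctness has a short certificate.

\begin{problem}
Let $a=n^{-\alpha}$ with $0<\alpha<1$, and let $\rho$ be constant. Is there an effective, extension tractable scheme whose encoding of $\HC(n,a,b)$ has polynomial length
with high probability?
\end{problem}

\end{document}
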